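# SENSITIVITY ANALYSIS FOR THE NUMBER OF LATE JOBS: SINGLE, SIMULTANEOUS AND REPEATED CHANGES

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sensitivity analysis for minimizing the number of late jobs on a single machine. For $n$ jobs, Hall and Posner use $O(n^2)$ time to find the range over which each processing time can vary, one at a time, without changing the optimal cost. We find all these ranges in $O(n\log n)$ time, which is best possible for algebraic computation trees. Our main result removes the restriction to one change. After $O(n\log^2 n)$ preprocessing time, the optimal cost following any $\mu\le n$ simultaneous changes is found in $O(\mu\log^4 n)$ time. A change may alter a processing time or a due date, add a job, or cancel a job. A new optimal schedule is returned in an implicit form that gives any completion time in $O(\log^2 n)$ time. Consequently, if there are never more than $n$ jobs, optimality can be maintained through any sequence of changes in $O(\sqrt n\log^3 n)$ worst-case time per change. Under the Online Matrix-Vector conjecture, the exponent $1/2$ cannot be reduced, even if only processing times change.

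**Key Words and Phrases:** scheduling, sensitivity analysis, number of late jobs, reoptimization, dynamic algorithms.

**OR/MS Index 1989 Subject Classification:** production/scheduling; sequencing, deterministic. analysis of algorithms; data structures.

---

A schedule is usually computed before its data are final. Processing times are revised, due dates are renegotiated, and orders arrive or are withdrawn. How far can one value move before another job must be late? If several values move together, must the problem be solved again? Ideally, the work needed to respond should depend on the number of changes rather than on the number of jobs.

Hall and Posner (2001) examine such questions for a range of scheduling problems, and show that extra computation during optimization can make later analysis faster. We improve their Theorem 12, which concerns minimizing the number of late jobs, $1||\sum U_j$. Their Algorithm DPSLACK uses two dynamic programs to find, in $O(n^2)$ time, the limits on each processing time within which the optimal cost is unchanged. It permits only one processing time to change. For simultaneous or repeated changes, we know of no earlier worst-case bound that is sublinear in $n$. Solving the problem again requires $O(n\log n)$ time (Moore, 1968).

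Several authors study the structure of this problem. Lawler (1994) explains the Moore-Hodgson algorithm through nested optimal sets. Menezes and Plaxton (2026) analyze Moore's greedy rule, which considers jobs in shortest processing time order. They also discuss $O(n\log n)$ time implementations, including an earlier one by Zhao and Yuan. Hoogeveen and T'kindt (2012) and Zhao and Yuan (2019) allow the start time of the machine to vary, while the jobs remain fixed.

Repeated changes are the subject of dynamic algorithms. Gawrychowski and Pokorski (2022) obtain sublinear update times for interval scheduling, where each job has a fixed position in time. Henzinger *et al.* (2015) introduce the Online Matrix-Vector (OMv) conjecture as a source of lower bounds. Alman and Vassilevska Williams (2026) refute the 3SUM and APSP hypotheses, and also some "hinted" variants of OMv. To our knowledge the OMv conjecture itself, which is the only one we use, remains open (see Abboud *et al.*, 2026).

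Section 1 gives our notation and summarizes the results. Section 2 considers a change to one processing time. Section 3 develops properties of a particular optimal schedule, and Section 4 uses them to analyze simultaneous changes. Section 5 gives upper and lower bounds for repeated changes. Section 6 lists some open questions.

## 1 Preliminaries

### 1.1 Notation

Each job $j$ of $N=\{1,\dots,n\}$ has an integer processing time $p_j\ge0$ and an integer due date $d_j\ge 0$. The minimum number of late jobs is $z^*$ for the original data and $z''$ for the modified data. Additions and comparisons take constant time. All our algorithms are deterministic.

We use two strict orders on jobs.

- In the *EDD order*, $i<j$ if $d_i<d_j$, with ties broken by fixed labels. The jobs of $N$ are indexed in this order.
- In the *SPT order*, $i\prec j$ if $p_i<p_j$, or if $p_i=p_j$ and $i<j$. The symbols $\bot$ and $\top$ come before and after all jobs in this order. Maxima and minima of jobs refer to $\prec$.

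For a set $X$ of jobs, let $X_{\le i}=\{j\in X\mid j\le i\}$ and $X^{\preceq s}=\{j\in X\mid j\preceq s\}$. Other subscripts and superscripts of this type are read in the same way, and may be combined. Let $p(X)=\sum_{j\in X}p_j$. We write $X<Y$ if $i<j$ for all $i\in X$ and $j\in Y$. Define

$$\lambda(S)=\min_{j\in S}\{d_j-p(S_{\le j})\},\qquad \lambda(\emptyset)=\infty .$$

A set $S$ is *feasible from $t$* if $t\le\lambda(S)$. By the EDD rule (Jackson, 1955), this holds exactly when all jobs of $S$ can be on time on a machine that starts at $t$. Let $F(X,t)$ be the largest cardinality of a subset of $X$ that is feasible from $t$. Thus, $z^*=n-F(N,0)$.

### 1.2 Elementary Properties

**P1.** If $S\subseteq S'$, then $\lambda(S)\ge\lambda(S')$.

**P2.** If $X<Y$, then $\lambda(X\cup Y)=\min\{\lambda(X),\lambda(Y)-p(X)\}$.

**P3.** If $S$ is feasible from $t$ and $S_{\le i}\neq\emptyset$, then $t+p(S_{\le i})\le d_i$, whether or not $i\in S$.

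**P4.** If $S$ is feasible from $t$, $j\in S$, $l\notin S$, $l>j$ and $l\prec j$, then $(S\setminus\{j\})\cup\{l\}$ is feasible from $t$.

Properties P1 and P2 follow from the definition. For P3, the last job of $S_{\le i}$ is on time and is due no later than $i$. For P4, the exchange increases none of the sums $p(S_{\le i})$, and P3 shows that $l$ is on time.

### 1.3 Overview of Results

Hall and Posner ask for the range of a parameter (Q1), the new optimal cost (Q2) and a new optimal schedule (Q3). The versions of Q2 and Q3 with simultaneous changes are Q4.2 and Q4.3. Table 1 relates our results to these questions. The main result is Theorem 2.

| Setting | Earlier time bound | This paper |
|---|---|---|
| Q1 and Q2, for each processing time separately | $O(n^2)$ for all ranges | $O(n\log n)$ for all ranges, then $O(1)$ per query (Thm 1) |
| Q4.2 and Q4.3 (implicit schedule), $\mu\le n$ changes | $O(n\log n)$, by solving again | $O(\mu\log^4n)$, after $O(n\log^2n)$ preprocessing (Thm 2) |
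| Repeated changes, time per change | $O(n\log n)$, by solving again | $O(\sqrt n\log^3n)$ (Thm 3); not $O(n^{1/2-\epsilon})$ under OMv (Thm 4) |

Table 1: Summary of Results for $1||\sum U_j$.

## 2 A Change to One Processing Time

Like DPSLACK, our method combines a forward and a backward recursion. The saving comes from storing each row of values through its successive differences, only $O(n)$ of which change in total.

For a multiset $A$ of nonnegative numbers, let $A(q)$ be the sum of its $q$ smallest elements, where $A(q)=\infty$ if $q>|A|$. The multiset union satisfies

$$(A\uplus B)(q)=\min_{q_1+q_2=q}\{A(q_1)+B(q_2)\}.\tag{1}$$

**Algorithm RANGE**

0. Sort the jobs in EDD order. Set $A_0=B_n=\emptyset$.
1. For $k=n,\dots,2$, form $B_{k-1}$ as follows. Add $p_k$ to $B_k$. Then subtract a total of $d_k-d_{k-1}$, always from the smallest positive element, stopping early if all elements reach zero. Retain the zeros.
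2. For $k=1,\dots,n$:
   - a. Let $Z_k=A_{k-1}\uplus B_k$. Output $F_k=\max\{q\mid Z_k(q)\le d_k\}$ and $\theta_k=d_k-Z_k(F_k)$.
   - b. Form $A_k$ by adding $p_k$ to $A_{k-1}$, and deleting a largest element if the total exceeds $d_k$.

Step 2b is the Moore-Hodgson algorithm, and the first identity below is a known property of it (see Lawler, 1994). Step 1 is the shortest remaining processing time (SRPT) rule in reversed time. We write $x^+=\max\{x,0\}$.

**Lemma 1** *For all $k$ and $q$,*

$$A_k(q)=\min\{p(S)\mid S\subseteq N_{\le k},\ |S|=q,\ \lambda(S)\ge0\},$$
$$B_k(q)=\min\{(d_k-\lambda(S))^+\mid S\subseteq N_{>k},\ |S|=q\}.$$

**Proof.** Denote the right-hand sides by $f_k(q)$ and $e_k(q)$. The identities hold for $A_0$ and $B_n$, and we use induction.

Let $v=\min\{f_{k-1}(q),f_{k-1}(q-1)+p_k\}$, which equals $(A_{k-1}\uplus\{p_k\})(q)$ by (1). Every finite value of $f_{k-1}$ is at most $d_k$. Hence, $f_k(q)=v$ if $v\le d_k$, and $f_k(q)=\infty$ otherwise. A finite $v$ can exceed $d_k$ only when $q=|A_{k-1}|+1$. This is the case handled by the deletion in Step 2b.

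For $S\subseteq N_{>k}$, P2 gives $d_k-\lambda(S\cup\{k\})=p_k+(d_k-\lambda(S))^+$. Therefore, with $\delta=d_k-d_{k-1}$,

$$e_{k-1}(q)=\big(\min\{e_k(q),e_k(q-1)+p_k\}-\delta\big)^+=\big((B_k\uplus\{p_k\})(q)-\delta\big)^+ .$$

The subtraction in Step 1 preserves the sorted order of the elements, and changes each prefix sum $v$ to $(v-\delta)^+$. Thus, $e_{k-1}(q)=B_{k-1}(q)$. □

**Theorem 1** *Algorithm RANGE runs in $O(n\log n)$ time and $O(n)$ space. For any $k\in N$, let $p'_k=p_k+\Delta\ge0$ be a parameter change for $1||\sum U_j$. Then $z''=n-F_k-1$ if $p'_k\le\theta_k$, and $z''=n-F_k$ otherwise. In particular, $z''=z^*$ if and only if*

i. *$p_k\le\theta_k$ and $-p_k\le\Delta\le\theta_k-p_k$, or*

ii. *$p_k>\theta_k$ and $\Delta>\theta_k-p_k$.*

**Proof.** Let $S_1\subseteq N_{<k}$ and $S_2\subseteq N_{>k}$. By P2, $S_1\cup\{k\}\cup S_2$ is feasible from 0 for the new data if and only if $\lambda(S_1)\ge0$ and

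$$p(S_1)+p'_k+(d_k-\lambda(S_2))^+\le d_k .$$

By Lemma 1 and (1), job $k$ can be on time together with $q$ other jobs if and only if $p'_k+Z_k(q)\le d_k$.

By P3 and $d_k\ge 0$, a job $k$ of length zero can be added to any set that is feasible from 0. Taking $p'_k=0$ therefore shows that $F_k=F(N\setminus\{k\},0)$. Thus, $F_k$ jobs can always be on time, and $F_k+1$ can be on time exactly when $p'_k\le\theta_k$. Parts i and ii follow by comparison with $\Delta=0$.

Each iteration of Step 1 inserts one element, reduces some elements to zero, and partially reduces at most one. An element reaches zero only once. Hence, Step 1 makes $O(n)$ modifications, which we find with a heap and record. In Step 2, we keep $A_{k-1}$ in a heap, and $Z_k$ in a balanced search tree with subtree sizes and sums. We pass from $B_k$ to $B_{k+1}$ by undoing recorded modifications. One search of the tree gives $F_k$ and $\theta_k$. In total there are $O(n)$ operations, each taking $O(\log n)$ time. □

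**Remark 1** *For real data, every algebraic computation tree that finds these ranges has depth $\Omega(n\log n)$.*

To see this, note that all upper limits on $\Delta$ are finite exactly when $z^*=0$. Let all $p_j=1$. Then the conditions $z^*=0$ and $\sum d_j=n(n+1)/2$ hold together exactly when the due dates are a permutation of $1,\dots,n$. Ben-Or (1983) shows that deciding membership in a subset of $\mathbb R^n$ with $c$ connected components requires depth $\Omega(\log c-n)$. Here, $c=n!$.

## 3 The Structure of an Optimal Schedule

In this section and the next, start times and due dates may have either sign. Let $G(X,t)$ be the set found by the greedy rule that examines the jobs of $X$ in SPT order, and keeps each job that preserves feasibility from $t$. Thus, for $G=G(X,t)$, job $j\in X$ is in $G$ exactly when $G^{\prec j}\cup\{j\}$ is feasible from $t$. Also,

$$G(X,t)^{\preceq s}=G(X^{\preceq s},t).\tag{2}$$

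The optimality of this rule is known (see Menezes and Plaxton, 2026). We include a short proof, because it follows from a description of the rule that we need later. For $j\in X$, define

$$L_j(X)=\lambda\big(X_{\ge j}^{\preceq j}\big).$$

This is the latest start time at which $j$, and all later jobs that precede it in SPT order, can be on time.

**Lemma 2** *Let $G=G(X,t)$ and $j\in X$.*

a. *If $j\in G$, then $X_{>j}^{\preceq j}\subseteq G$.*

b. *$j\in G$ if and only if $t+p(G_{<j})\le L_j(X)$.*

c. *$|G|=F(X,t)$.*

**Proof.** For part a, let $l\in X$ with $l>j$ and $l\prec j$. The set $G^{\prec l}\cup\{j\}$ is feasible, since it is contained in $G$. By P4, so is $G^{\prec l}\cup\{l\}$. Hence, $l\in G$.

For part b, let $S=G_{<j}\cup X_{\ge j}^{\preceq j}$. By P2, the inequality states that $S$ is feasible from $t$. If $j\in G$, then $S\subseteq G$ by part a, so $S$ is feasible. Conversely, if $S$ is feasible, then so is its subset $G^{\prec j}\cup\{j\}$, and $j\in G$.

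Part b shows that $G$ is produced by one scan in EDD order. A clock starts at $t$. Job $j$ is accepted if the clock is at most $L_j(X)$, in which case the clock advances by $p_j$. Since $L_j(X)$ depends only on $X_{\ge j}$, we have, for every $t$,

$$G(X_{\ge j},t)=\begin{cases}\{j\}\cup G(X_{>j},t+p_j), & \text{if } t\le L_j(X)\\ G(X_{>j},t), & \text{otherwise.}\end{cases}\tag{3}$$

For part c, let $j$ be the first job of $X$ in EDD order, so that $L_j(X)=\lambda(X^{\preceq j})$. By (3) and induction on $|X|$, it suffices to find a largest feasible set that agrees with the decision for $j$. Let $S$ be any largest feasible set. There are two ways in which it can disagree.

*Case 1.* $t>L_j(X)$ and $j\in S$.

Since $X^{\preceq j}$ is infeasible, it contains a job $l\notin S$. By P4, we can replace $j$ by $l$.

*Case 2.* $t\le L_j(X)$ and $j\notin S$.

Since $X^{\preceq j}$ is feasible and $j$ cannot be added to $S$, the set $S$ contains a job $l\succ j$. Choose the first such job in EDD order, and replace it by $j$. The jobs of the new set that come before $l$ all lie in $X^{\preceq j}$, so they are on time. Those after $l$ complete no later than before. □

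The next result shows that later jobs affect the choice among earlier jobs only through a cutoff in the SPT order.

**Lemma 3** *Let $X<Y$, $G=G(X\cup Y,t)$ and $H=G(X,t)$. Then $G\cap Y=G(Y,t+p(G\cap X))$, and*

$$G\cap X=\{j\in H\mid t+p(H^{\preceq j})\le\lambda(Y^{\preceq j})\}.$$

*Moreover, $G\cap X=H^{\preceq a}$, where $a=\max(G\cap X)$ and $\max\emptyset=\bot$.*

**Proof.** The first identity follows from (3). Call $j\in H$ *safe* if it satisfies the displayed inequality. By P2, this means that $H^{\preceq j}\cup Y^{\preceq j}$ is feasible from $t$. By P1, the safe jobs form an initial part of $H$ in SPT order. Let $c$ be the first unsafe job of $H$ in that order, or $\top$ if there is none.

We show by induction in SPT order that $G$ and $H$ agree on the jobs $j\in X^{\prec c}$. If $j\notin H$, then $H^{\prec j}\cup\{j\}$ is an infeasible subset of $G^{\prec j}\cup\{j\}$, so $j\notin G$. If $j\in H$, then $G^{\prec j}\cup\{j\}$ is contained in the feasible set $H^{\preceq j}\cup Y^{\preceq j}$, so $j\in G$.

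Now suppose that $j\in G\cap X$ and $j\succeq c$. By Lemma 2a, $G$ contains $H^{\prec c}\cup\{j\}\cup Y^{\preceq c}$. Thus,

$$t+p(H^{\preceq c})\le t+p(H^{\prec c})+p_j\le\lambda(Y^{\preceq c}),$$

which contradicts the choice of $c$. Hence, $G\cap X=H^{\prec c}$, and both remaining statements follow. □

The following bound is closely related to the result of Hoogeveen and T'kindt (2012) that $O(n^2)$ start times suffice to find their Pareto optimal points.

**Lemma 4** *As $t$ varies, $G(X,t)$ takes at most $1+|X|(|X|+1)/2$ different values.*

**Proof.** The numbers $|G(X,t)^{\preceq s}|$, for $s\in X$, determine $G(X,t)$. By (2) and Lemma 2c, they equal $F(X^{\preceq s},t)$, so each is nonincreasing in $t$. Therefore, two start times that give the same sum of these numbers give the same set. The sum is an integer between 0 and $|X|(|X|+1)/2$. □

## 4 Planning for Simultaneous Changes

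A few changes divide the EDD order into a few intervals of unchanged jobs. Our plan is to carry the scan of Lemma 2 across each interval without visiting its jobs. There are two difficulties. The time at which the scan enters an interval is not known in advance. Also, one change can alter $L_j$ for many earlier jobs. Section 4.1 deals with the first difficulty, and Section 4.2 with the second.

### 4.1 Preprocessing

For a nonempty set $X$ and any job $s$, define

$$\ell(X,s)=\min_{i\in X}\{d_i-p(X_{\le i}^{\preceq s})\}=\min\Big\{\lambda(X^{\preceq s}),\ \min_{i\in X}d_i\Big\}.\tag{4}$$

To verify the second equality, consider a job $i\in X\setminus X^{\preceq s}$. Its term is $d_i$ if $X_{\le i}^{\preceq s}$ is empty, and otherwise is at least the term of the last job of that set. Also, the term of the first job of $X$ is at most $\min_{i\in X}d_i$.

Let $\ell(\emptyset,s)=\infty$. Note that $L_j(X)=\ell(X_{\ge j},j)$. For $X<Y$, the definition gives

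$$\ell(X\cup Y,s)=\min\{\ell(X,s),\ \ell(Y,s)-p(X^{\preceq s})\}.\tag{5}$$

Build a balanced binary tree whose leaves are the jobs of $N$ in EDD order. We identify a node with the set $V$ of jobs below it, and denote its children by $V_L<V_R$. For any set $S$, write $[S]=(|S|,p(S))$. Node $V$ stores the following data.

**D1.** The jobs of $V$ in SPT order, with cumulative processing times.

**D2.** The values $\ell(V,s)$ for $s\in V\cup\{\bot\}$.

**D3.** If $V$ is not a leaf, a search structure that returns $[\Phi(t)]$ and $\max\Phi(t)$ for any given $t$, where $\Phi(t)=G(V,t)\cap V_L$.

For any job $s$, whether or not it is in $V$, one binary search gives $[V^{\preceq s}]$ and $\ell(V,s)$. Since $V_{\le i}$ is a union of $O(\log n)$ nodes, $[V_{\le i}^{\preceq s}]$ is available in $O(\log^2n)$ time.

The function $\Phi$ is a step function, for which Lemma 4 gives only a quadratic bound on the number of steps. We therefore store it in a compressed form. The technique of copying and concatenating parts of balanced trees comes from persistent data structures (Driscoll *et al.*, 1989) and AVL grammars (Rytter, 2003).

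**Lemma 5** *The data D1–D3 for all nodes can be constructed in $O(n\log^2n)$ time and space. A search in D3 takes $O(\log n)$ time.*

**Proof.** We work from the leaves upward, and spend $O(|V|\log n)$ time at node $V$. This suffices because $\sum_V|V|=O(n\log n)$.

Item D1 is found by merging, and D2 from (5). We also compute $L_j(V)$ and $P_j(V)=p(V_{\ge j}^{\preceq j})$ for each $j\in V$. For $j\in V_R$, they equal the values at $V_R$. For $j\in V_L$,

$$L_j(V)=\min\{L_j(V_L),\ \ell(V_R,j)-P_j(V_L)\},\qquad P_j(V)=P_j(V_L)+p(V_R^{\preceq j}).$$

For D3, let $\Phi_j(t)=G(V_{\ge j},t)\cap V_L$. We construct these functions for $j\in V_L$ in reverse EDD order, ending with $\Phi$. A function is represented by a list of records $(\tau,q,P,a)$ with increasing keys $\tau$, the last of which is $\infty$. The first record with $\tau\ge t$ gives the cardinality $q$, total processing time $P$ and maximum $a$ of the set at $t$.

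We begin with the single record $(\infty,0,0,\bot)$. By (3), the list for $\Phi_j$ is obtained from the preceding list in two steps.

1. Copy the records up to and including the first one with $\tau\ge L_j(V)+p_j$, and reset the key of that record to $L_j(V)+p_j$. Replace each copied record $(\tau,q,P,a)$ by $(\tau-p_j,\ q+1,\ P+p_j,\ \max\{a,j\})$.
2. Append the records of the preceding list that have $\tau>L_j(V)$.

Every record applies to a nonempty interval of values of $t$. The sets described in the first step contain $j$, and those in the second do not. By induction, different records of a list describe different sets. Lemma 4, applied to $V_{\ge j}$, now shows that every list has $O(n^2)$ records.

Store each list as an AVL tree, whose height is therefore $O(\log n)$. Splitting at a key and concatenating take time proportional to the height. We copy every tree node that these operations would modify, so the old tree remains intact and its subtrees can be shared.

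The replacements in the first step have the form $(\tau,q,P,a)\mapsto(\tau-\alpha,q+\beta,P+\alpha,\max\{a,c\})$. Two such maps compose in constant time to a map of the same form. Hence, a replacement is recorded as a pending tag at the root. A split or concatenation pushes tags to copies of the children of the nodes it visits, and a search accumulates the tags along its path. Each job $j$ requires a constant number of splits, concatenations and tags, and thus $O(\log n)$ time and space. □

The following procedure evaluates a truncated greedy set. Here, $V$ is a node, $s$ is any job or $\bot$, and $i\in V\cup\{\infty\}$, where $i=\infty$ imposes no restriction.

**Procedure SUM$(V,t,s,i)$**

0. If $V=\{j\}$, return $(1,p_j)$ when $j\preceq s$ and $t+p_j\le d_j$, and return $(0,0)$ otherwise.
1. Use D3 to find $[\Phi(t)]$ and $a=\max\Phi(t)$.
2. If $i\in V_L$, return SUM$(V_L,t,\min\{a,s\},i)$.
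3. If $a\preceq s$, return $[\Phi(t)]+{}$SUM$(V_R,t+p(\Phi(t)),s,i)$.
4. Return SUM$(V_L,t,s,\infty)+[(V_R)_{\le i}^{\preceq s}]$.

**Lemma 6** *Procedure SUM returns $[G(V,t)_{\le i}^{\preceq s}]$ in $O(\log^2n)$ time.*

**Proof.** Step 0 is immediate. By Lemma 3, $\Phi(t)=G(V_L,t)^{\preceq a}$ and $G(V,t)\cap V_R=G(V_R,t+p(\Phi(t)))$. This justifies Steps 2 and 3. In Step 4, we have $s\prec a$, so $\Phi(t)^{\preceq s}=G(V_L,t)^{\preceq s}$. Also, Lemma 2a applied to job $a$ shows that $V_R^{\preceq s}\subseteq G(V,t)$.

There is one recursive call per level. Each call takes $O(\log n)$ time, except that Step 4 takes $O(\log^2n)$ time when $i\ne\infty$. This exception occurs at most once, because all later calls have $i=\infty$. □

### 4.2 Reoptimization

We treat a modified job as the cancellation of the old job and the addition of a new job with a new label. After $\mu\le n$ changes, the job set is $N'=(N\setminus N^-)\cup N^+$, where $|N^-|,|N^+|\le\mu$. The EDD order of $N'$ consists of the new jobs and at most $2\mu+1$ intervals of the EDD order of $N$. Each interval is a union of $O(\log n)$ nodes. Thus, in $O(\mu\log n)$ time, we can partition $N'$ into *blocks*

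$$X_1<\cdots<X_m,\qquad m=O(\mu\log n).$$

Each block is either a node or a single new job, which we treat as a leaf. Let $Y_b=X_b\cup\cdots\cup X_m$ and $Y_{m+1}=\emptyset$.

To apply Lemma 3, we need the values $\ell(Y_b,s)$. The next result obtains them from a lower envelope of functions that cross at most once.

**Lemma 7** *After $O(\mu\log^4n)$ time, $\ell(Y_b,s)$ can be evaluated in $O(\log^2n)$ time for any $b$ and any $s\in N\cup N^+$.*

**Proof.** Construct trees with the data D1 for $N^-$ and $N^+$. For any jobs $i$ and $s$,

$$p\big((N')_{\le i}^{\preceq s}\big)=p\big(N_{\le i}^{\preceq s}\big)-p\big((N^-)_{\le i}^{\preceq s}\big)+p\big((N^+)_{\le i}^{\preceq s}\big)\tag{6}$$

is then available in $O(\log^2n)$ time. Let $W_0(s)=0$, and define

$$W_b(s)=\sum_{e\le b}p(X_e^{\preceq s}),\qquad E_b(s)=\ell(X_b,s)-W_{b-1}(s),\qquad M_b(s)=\min_{e\ge b}E_e(s).$$

By (6) and D2, $W_b(s)$ and $E_b(s)$ can be evaluated in $O(\log^2n)$ time. By (5), $\ell(Y_b,s)=M_b(s)+W_{b-1}(s)$. It remains to evaluate $M_b(s)$.

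For $b<m$, we have

$$M_{b+1}(s)-E_b(s)=\ell(Y_{b+1},s)-\min_{i\in X_b}\big\{d_i+p\big((X_b)_{>i}^{\preceq s}\big)\big\}.$$

As $s$ advances in SPT order, the first term is nonincreasing and the minimum is nondecreasing. Hence, the difference is nonincreasing. Let $h_b$ be the first job $s\in N\cup N^+$ in SPT order for which it is negative. Set $h_b=\top$ if there is no such job, or if $b=m$. Then $M_b(s)=E_b(s)$ when $s\prec h_b$, and $M_b(s)=M_{b+1}(s)$ otherwise. Consequently,

$$M_b(s)=E_e(s),\quad\text{where } e=\min\{e'\ge b\mid s\prec h_{e'}\}.$$

If the $h_b$ are stored at the leaves of a balanced tree with subtree maxima, then $e$ is found in $O(\log n)$ time.

We compute $h_{m-1},\dots,h_1$ in this order, so that $M_{b+1}$ can be evaluated when $h_b$ is sought. To find $h_b$, perform one binary search on the SPT list of $N$ and one on that of $N^+$, and take the earlier result. This uses $O(\log n)$ evaluations. The total time is $O(m\log^3n)=O(\mu\log^4n)$. □

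**Algorithm MULTI**

0. Input the changes and a start time $t_1$. For $1||\sum U_j$, $t_1=0$.
1. Form the blocks $X_1,\dots,X_m$, and perform the computation of Lemma 7.
2. For $b=1,\dots,m$:
   - a. By binary search on the SPT list of $X_b$, find the last job $s$ such that
   $$t_b+p\big(G(X_b,t_b)^{\preceq s}\big)\le\ell(Y_{b+1},s).\tag{7}$$
   Call this job $c_b$. If there is none, set $c_b=\bot$.
   - b. Set $(q_b,P_b)={}$SUM$(X_b,t_b,c_b,\infty)$ and $t_{b+1}=t_b+P_b$.
3. Output $|N'|-\sum_bq_b$ and the triples $(X_b,t_b,c_b)$, where each block is given by a pointer.

**Theorem 2** *Suppose that an instance of $1||\sum U_j$ is preprocessed in $O(n\log^2n)$ time and space, as in Lemma 5. Consider any $\mu$ simultaneous changes, $1\le\mu\le n$, each of which modifies the processing time or due date of a job, adds a job, or cancels a job. Then Algorithm MULTI finds $z''$ in $O(\mu\log^4n)$ time. It also determines a new optimal schedule, in which the completion time of any given job can be found in $O(\log^2n)$ time. The preprocessed data are not altered.*

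**Proof.** Let $G=G(N',t_1)$. We show by induction on $b$ that

$$G\cap Y_b=G(Y_b,t_b)\qquad\text{and}\qquad G\cap X_b=G(X_b,t_b)^{\preceq c_b}.$$

The first identity holds for $b=1$. Assume that it holds for $b$, and let $H=G(X_b,t_b)$.

The left side of (7) is nondecreasing in $s$, and the right side is nonincreasing. Thus, the binary search is valid, and (7) holds for $s\in X_b$ exactly when $s\preceq c_b$. If $s\in H$, then $H^{\preceq s}$ is nonempty and feasible from $t_b$. By P3, the left side of (7) is then at most every due date in $Y_{b+1}$. Hence, by (4), for $s\in H$ inequality (7) is equivalent to

$$t_b+p(H^{\preceq s})\le\lambda(Y_{b+1}^{\preceq s}).$$

Lemma 3, applied to $X_b<Y_{b+1}$, now gives the second identity for $b$ and the first for $b+1$. By Lemma 2c, $\sum_bq_b=|G|=F(N',t_1)$. For $t_1=0$, the output is therefore $z''$.

By Lemmas 6 and 7, each test of (7) takes $O(\log^2n)$ time. There are $O(\log n)$ tests for each of the $O(\mu\log n)$ blocks. Together with Step 1, this gives the stated time.

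An optimal schedule processes $G$ in EDD order from time 0, and then the other jobs in EDD order. Given job $j$, locate its block $X_b$ by binary search. Evaluate SUM$(X_b,t_b,c_b,i)$ for $i=j$ and for the predecessor $i$ of $j$ in $X_b$, using $(0,0)$ if there is no predecessor. The two cardinalities differ exactly when $j\in G$. Adding $t_b$ to the total processing time returned by the first call gives $p(G_{\le j})$. The completion time of $j$ is $p(G_{\le j})$ if $j\in G$, and is $t_{m+1}+p(N'_{\le j})-p(G_{\le j})$ otherwise. By Lemma 6 and (6), this takes $O(\log^2n)$ time. □

Apart from logarithmic factors, the preprocessing time is that needed to read the instance, and the time for MULTI is that needed to read the changes. The changes may be of any size and need not preserve either job order.

The same method gives information about $1|r_j,pmtn|\sum C_j$, for which Hall and Posner study a single change to a release date $r_j$.

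**Corollary 1** *After $O(n\log^2n)$ preprocessing time for $1|r_j,pmtn|\sum C_j$, consider any time $T$ and any $\mu$ changes to release dates and processing times, $1\le\mu\le n$. The number of jobs completed by time $T$ in an SRPT schedule for the modified data can be found in $O(\mu\log^4n)$ time.*

**Proof.** The SRPT rule maximizes the number of jobs completed by every time $T$ (Schrage, 1968). Reversing time shows that a set of jobs can be completed by $T$ exactly when it is feasible from $-T$ with due dates $-r_j$. Apply MULTI with $t_1=-T$, and return $\sum_bq_b$. □

## 5 Repeated Changes

We now suppose that changes accumulate, and that the optimal cost is required after each change, before the next one is known.

### 5.1 Maintaining an Optimal Schedule

We combine Theorem 2 with the standard method of rebuilding in the background (Overmars, 1983).

**Theorem 3** *Consider any sequence of changes of the types in Theorem 2, during which there are never more than $n$ jobs. After $O(n\log^2n)$ preprocessing time, the optimal cost of $1||\sum U_j$ can be maintained in $O(\sqrt n\log^3n)$ worst-case time per change. After each change, any completion time in an optimal schedule is available in $O(\log^2n)$ time.*

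**Proof.** Divide the sequence into phases of $\kappa=\lceil\sqrt n/\log n\rceil$ changes. During each phase, perform the preprocessing of Lemma 5 for the instance as it stood at the start of that phase. That instance is obtained from the previous stored instance and the recorded changes. Spread this work evenly over the phase.

After each change, run MULTI with the most recently completed preprocessing. The corresponding instance differs from the current one by at most $2\kappa$ changes. The time per change is $O((n\log^2n)/\kappa+\kappa\log^4n)=O(\sqrt n\log^3n)$. □

### 5.2 Computational Complexity

In the OMv problem, a Boolean $\nu\times\nu$ matrix $\Gamma$ is given, followed by $\nu$ Boolean vectors $v$. Each Boolean product $\Gamma v$ must be output before the next vector arrives. The OMv conjecture states that, for every $\epsilon>0$, no algorithm with error probability at most $1/3$ solves this problem in $O(\nu^{3-\epsilon})$ time. Henzinger *et al.* (2015, Theorem 2.2) show that the conjecture implies the same bound when $\Gamma$ may first be preprocessed in any polynomial time.

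We encode $\Gamma$ in $\Theta(\nu^2)$ jobs, so that each vector requires only $O(\nu)$ changes. Abboud and Dahlgaard (2016) use this general plan for dynamic planar graphs.

Index the rows of $\Gamma$ by $0,\dots,\nu-1$ and its columns by $1,\dots,\nu$. Let

$$u=\nu+1,\qquad R=2\nu u^2,\qquad K=3R,\qquad T_i=i(2i-1)K .$$

For a vector $v$ and a row $x$, let $y_i=x+\nu v_i$ for $i=1,\dots,\nu$, and $y_0=y_{\nu+1}=0$. Let $\gamma(i,y)=\Gamma_{y-\nu,i}$ if $y\ge\nu$, and $\gamma(i,y)=0$ otherwise. Thus, $\gamma(i,y_i)=\Gamma_{x,i}v_i$. The instance $I(v,x)$ has $n=2\nu^2+\nu+1$ jobs of two types.

- For $i=1,\dots,\nu+1$, *control job* $i$ has processing time $(2i-1)K+iu(y_i-y_{i-1})$. Its due date is $T_i+R$ if $i\le\nu$, and $T_{\nu+1}$ if $i=\nu+1$.
- For $i=1,\dots,\nu$ and $y=0,\dots,2\nu-1$, *table job* $(i,y)$ has processing time $p_{(i,y)}=2iK+uy+\gamma(i,y)$ and due date $T_i+iuy+\nu+p_{(i,y)}$.

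**Lemma 8** *In $I(v,x)$, the maximum number of on-time jobs is $2\nu+1$ if $(\Gamma v)_x=0$, and is $2\nu$ otherwise.*

**Proof.** List the jobs as control job 1, table jobs $(1,0),\dots,(1,2\nu-1)$, control job 2, and so on. For the table jobs and all control jobs,

$$|iu(y_i-y_{i-1})|\le R,\qquad 0\le uy+\gamma(i,y)\le R,\qquad 0\le iuy+\nu\le R .$$

Also, $K=3R$ and $T_{i+1}=T_i+2iK+(2i+1)K$. It follows that both processing times and due dates strictly increase along the list. Hence, $L_j=d_j-p_j$ for every job $j$. By Lemma 2, an optimal set is found by scanning the list and accepting each job that would be on time.

Let $w_i=\sum_{k\le i}\Gamma_{x,k}v_k$, so that $0\le w_i\le\nu<u$. We claim that control job $i$, if accepted, completes at time

$$T_i+iuy_i+w_{i-1}.\tag{8}$$

This holds for $i=1$. Suppose that it holds for some $i\le\nu$. Since (8) is at most $T_i+R$, the control job is accepted. Table job $(i,y)$ can start at time (8) and be on time exactly when $iuy_i+w_{i-1}\le iuy+\nu$. This is equivalent to $y\ge y_i$. Thus, the next accepted job is $(i,y_i)$, which completes at

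$$T_i+2iK+(i+1)uy_i+w_i .$$

This time exceeds $T_i+R$, so no other job $(i,y)$ is accepted. Adding the processing time of control job $i+1$ gives (8) for $i+1$.

Therefore, the scan accepts $\nu$ table jobs and the first $\nu$ control jobs. The last control job would complete at $T_{\nu+1}+w_\nu$. It is accepted exactly when $w_\nu=0$. □

**Theorem 4** *Assume the OMv conjecture, and let $\epsilon>0$. No algorithm with polynomial preprocessing time maintains the optimal cost of $1||\sum U_j$ in $O(n^{1/2-\epsilon})$ amortized time per change. This holds even if only processing times change, all data are integers of size $O(n^{5/2})$, and each answer may be wrong with probability $1/3$.*

**Proof.** Suppose that such an algorithm exists, where we may assume $\epsilon<1/2$. Given $\Gamma$, preprocess $I(0,0)$. All data are $O(\nu^5)=O(n^{5/2})$.

The due dates and the table jobs do not depend on $v$ or $x$. For $2\le i\le\nu$, the difference $y_i-y_{i-1}=\nu(v_i-v_{i-1})$ does not depend on $x$. When a vector $v$ arrives, we obtain $I(v,0)$ by changing at most $\nu+1$ processing times. We then pass from $I(v,x)$ to $I(v,x+1)$ by changing the processing times of the first and last control jobs. By Lemma 8, the optimal costs of these instances give $\Gamma v$.

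All $\nu$ vectors require $O(\nu^2)$ changes, and hence $O(\nu^2n^{1/2-\epsilon})=O(\nu^{3-2\epsilon})$ time. For a randomized algorithm, we take the majority answer of $O(\log\nu)$ independent copies, so that all answers are correct with probability at least $2/3$. This contradicts the conjecture. □

The numbers in this construction have $O(\log n)$ bits. Thus, Theorems 3 and 4 apply in the same word RAM model, and under the conjecture they determine the exponent of the time per change.

## 6 Concluding Remarks

For $1||\sum U_j$, all ranges for individual processing times can be found in the time bound of the Moore-Hodgson algorithm. Slightly more preprocessing makes the cost of analyzing simultaneous changes nearly proportional to their number. When changes accumulate, about $\sqrt n$ time per change is sufficient, and under the OMv conjecture no smaller power of $n$ suffices.

Several questions remain. We have not tried to minimize the logarithmic factors in Theorems 2 and 3. Theorem 4 uses both increases and decreases in processing times, so faster methods may exist when jobs are only added or only cancelled. Finally, our results rely on the greedy rule and do not cover $1||\sum w_jU_j$. The case of agreeable weights, where shorter jobs have no smaller weight, is a natural next step.
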